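\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\i}{{\mathrm{i}}}
\renewcommand{\d}{{\mathrm{d}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\stackrel{\mathrm{law}}{=}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Barnes G-function and products of gamma variables]
{The Barnes G-function and products of gamma variables:
a proof by one interchange of summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nikeghbali and Yor expressed the reciprocal of the Barnes G-function as
the limit of the renormalized Mellin transform of a product of
independent gamma variables with parameters $1,\dots,N$, and deduced the
Keating--Snaith limit theorem for random unitary matrices. We prove their
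theorem by summing one triangular array by rows and by columns. The limit
comes directly from the Weierstrass products of $\Gamma$ and $G$, with no
integral representation and no Stirling-type formula. We also give a
short proof of their limit theorem for generalized gamma convolutions
with finite variance, correcting a constant in the arXiv statement.
\end{abstract}
\maketitle

\section{Introduction, motivation and main results}

Write $\gamma$ for Euler's constant and put $A=\sqrt{e/(2\pi)}$. With
this notation, the Weierstrass product that defines Barnes' G-function
\cite{barnes} takes the form
\begin{equation}\label{G}
A^{z}e^{(1+\gamma)z^{2}/2}\,G(1+z)
=\prod_{n=1}^{\infty}\Bigl(1+\frac zn\Bigr)^{n}
\exp\Bigl(-z+\frac{z^{2}}{2n}\Bigr).
\end{equation}
Nothing else about $G$ will be needed. The product does not vanish on
$\Omega=\mathbb{C}\setminus\{-1,-2,\dots\}$.

The ratio $G(1+\lambda)^{2}/G(1+2\lambda)$ is the random matrix factor
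in the Keating--Snaith conjecture on the moments of the Riemann zeta
function. It arises when $N\to\infty$ in the following exact formula.

\begin{prop}[Keating--Snaith \cite{KS}]\label{KSprop}
Let $\Lambda$ be Haar distributed on $U(N)$ and let
$Z_N=\det(I-\Lambda)$. Then $|Z_N|^{t}$ is integrable if and only if
$\Re t>-1$, in which case
\begin{equation}\label{KS}
\E\bigl[|Z_N|^{t}\bigr]
=\prod_{j=1}^{N}\frac{\Gamma(j)\Gamma(j+t)}{\Gamma(j+t/2)^{2}}.
\end{equation}
\end{prop}

Nikeghbali and Yor \cite{NY} explained this passage to the limit in terms
of gamma variables. The present note has two purposes:
\begin{itemize}
\item to give a simpler proof of their central result, Theorem
\ref{main} below;
\item to do the same for their theorem on generalized gamma
convolutions, whose statement needs a correction.
\end{itemize}
Theorems \ref{sums}--\ref{ggc} carry the same numbers as in the arXiv
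version of \cite{NY}. All references to \cite{NY}, including the
corrections, concern that version and have not been checked against the
journal text.

Throughout, $\psi=\Gamma'/\Gamma$, and $\gamma_1,\gamma_2,\dots$ are
independent random variables, $\gamma_n$ having density
$x^{n-1}e^{-x}/\Gamma(n)$ on $(0,\infty)$. Thus, for $\Re z>-n$,
\begin{equation}\label{transforms}
\E\bigl[e^{-z\gamma_n/n}\bigr]=\Bigl(1+\frac zn\Bigr)^{-n},
\qquad
\E\bigl[\gamma_n^{z}\bigr]=\frac{\Gamma(n+z)}{\Gamma(n)}.
\end{equation}
The first two theorems restate \eqref{G} and \eqref{KS} in terms of these
variables.

\begin{thm}[\cite{NY}]\label{sums}
For $\Re z>-1$,
\begin{equation}\label{sumlimit}
\lim_{N\to\infty}N^{-z^{2}/2}\,
\E\Bigl[\exp\Bigl(-z\sum_{n=1}^{N}\Bigl(\frac{\gamma_n}{n}-1\Bigr)\Bigr)\Bigr]
=\frac{1}{A^{z}e^{z^{2}/2}G(1+z)}.
\end{equation}
\end{thm}

\begin{thm}[\cite{NY}]\label{inlaw}
If $(\gamma_j')$ has the law of $(\gamma_j)$, and $Z_N$, $(\gamma_j)$,
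$(\gamma_j')$ are independent, then
\[
\prod_{j=1}^{N}\gamma_j\ \law\ |Z_N|\prod_{j=1}^{N}\sqrt{\gamma_j\gamma_j'}.
\]
\end{thm}

The main theorem connects such products with $G$.

\begin{thm}[\cite{NY}; part (2) is due to \cite{KS}]\label{main}
The following limits hold.
\begin{enumerate}
\item For $\Re\lambda>-1$,
\begin{equation}\label{mainlimit}
\lim_{N\to\infty}N^{-\lambda^{2}/2}\,
\E\Bigl[\Bigl(\prod_{j=1}^{N}\gamma_j\Bigr)^{\lambda}\Bigr]
\exp\Bigl(-\lambda\sum_{j=1}^{N}\psi(j)\Bigr)
=\frac{1}{A^{\lambda}G(1+\lambda)}.
\end{equation}
\item For $\Re\lambda>-1/2$,
\begin{equation}\label{KSlimit}
\lim_{N\to\infty}N^{-\lambda^{2}}\,\E\bigl[|Z_N|^{2\lambda}\bigr]
=\frac{G(1+\lambda)^{2}}{G(1+2\lambda)}.
\end{equation}
\end{enumerate}
If the expectations are replaced by their meromorphic continuations in
$\lambda$, then \eqref{mainlimit} holds whenever $\lambda\in\Omega$, and
\eqref{KSlimit} whenever $2\lambda\in\Omega$.
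\end{thm}

In \cite{NY}, part (2) is stated for $\Re\lambda>-1$, although the
expectation exists only for $\Re\lambda>-1/2$. The last sentence of the
theorem has been added to cover the rest of that range. It leaves out
only the point $\lambda=-1/2$, which is a pole of both sides.

Several routes to \eqref{mainlimit} are known. The proof in \cite{NY}
compares a L\'evy--Khintchine type integral for $1/G$ (Proposition 2.3
there) with the L\'evy--Khintchine formula for $\log\gamma_j$ (Lemma 2.5),
and identifies a constant by a separate asymptotic computation
(Lemma 2.6). One can also use $G(z+1)=\Gamma(z)G(z)$ to reduce the problem
to the asymptotics of $G(N+1+\lambda)/G(N+1)$ and of
$\sum_{j\le N}\psi(j)$. The ratio is then estimated by Barnes' analogue of
Stirling's formula \cite[\S5.17]{DLMF}, or by a rearranged product as in
\cite{ES} and \cite[Appendix]{KN}. The analogue for $G$ of Gauss' limit
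formula (see \cite[\S10.5]{MZ}) is equivalent to \eqref{mainlimit}, given
the asymptotics of $N!$ and $\sum_{j\le N}\psi(j)$, so it already contains
the difficulty.

The closest earlier argument is Barnes' regrouping of a double
Weierstrass product into a single product of the factors
\[
\frac{\Gamma(j)}{\Gamma(j+z)}
\exp\Bigl(z\psi(j)+\frac{z^{2}}{2}\psi'(j)\Bigr);
\]
see \cite{barnes,genesis} and \cite[(3), (4)]{AK}. To obtain
\eqref{mainlimit} from it, one must still prove that
$\sum_{j\le N}\psi'(j)=\log N+1+\gamma+o(1)$, which is the content of
\cite[Lemma 2.6]{NY}. We borrow the regrouping from Barnes and make one
change: the usual convergence term $z^{2}/(2n^{2})$ is replaced by
$z^{2}/(2n(n+1))$. This term telescopes, so the regrouping itself
produces the harmonic sum
\begin{equation}\label{harmonic}
h_N=\sum_{n=1}^{N}\frac1n=\log N+\gamma+o(1),
\end{equation}
and the second step disappears. Apart from \eqref{harmonic}, which
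defines $\gamma$, the only estimate in the proof is
$\log(1+u)=u-u^{2}/2+O(|u|^{3})$.

The last theorem extends Theorem \ref{sums}, for positive arguments. Let
$Y$ be a generalized gamma convolution (GGC) variable with Thorin measure
$\mu$ on $(0,\infty)$. This means that $Y$ is nonnegative and infinitely
divisible, with L\'evy measure
\begin{equation}\label{levy}
\nu(\d x)=\frac{\d x}{x}\int\mu(\d\xi)\,e^{-\xi x},\qquad x>0.
\end{equation}
Let $Y_1,Y_2,\dots$ be independent, $Y_n$ being the average of $n$
independent copies of $Y$.

\begin{thm}[\cite{NY}, with a corrected constant]\label{ggc}
Assume that $\sigma^{2}=\int\xi^{-2}\mu(\d\xi)$ is finite, and put
\[
S_N=\sum_{n=1}^{N}\bigl(Y_n-\E[Y_n]\bigr),\qquad
\Sigma_\mu(y)=\int\frac{\mu(\d\xi)}{\bigl(2\sinh(\xi y/2)\bigr)^{2}}.
\]
Then, for $\lambda>0$, the sequence
$N^{-\lambda^{2}\sigma^{2}/2}\,\E[e^{-\lambda S_N}]$ converges to
\begin{equation}\label{H}
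\exp\Bigl\{\frac{\gamma\lambda^{2}\sigma^{2}}{2}
+\int_0^{\infty}\frac{\d y}{y}\,\Sigma_\mu(y)
\Bigl(e^{-\lambda y}-1+\lambda y-\frac{\lambda^{2}y^{2}}{2}\Bigr)\Bigr\}.
\end{equation}
The integral takes its value in $[-\infty,0]$, and $e^{-\infty}=0$.
\end{thm}

The statement in \cite{NY} has $1+\gamma$ in place of $\gamma$ in
\eqref{H}, and is false in that form; see Remark \ref{constant}.

The proofs are arranged as follows:
\begin{itemize}
\item Section 2 treats Theorems \ref{sums}, \ref{inlaw} and \ref{main}.
The new proof of \eqref{mainlimit} is in \S\ref{core} and can be read on
its own. The two subsections before it contain known arguments, included
so that no result of \cite{NY} or \cite{KS} is assumed.
\item Section 3 obtains Theorem \ref{ggc} by monotone convergence.
\end{itemize}

\section{Proofs of Theorems \ref{sums}, \ref{inlaw} and \ref{main},
and two complements}

\subsection{Proof of Theorem \ref{sums}}
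We argue as in \cite{NY}. By \eqref{transforms}, the expectation in
\eqref{sumlimit} is $e^{z^{2}h_N/2}$ divided by the $N$th partial product
in \eqref{G}. The limit follows from \eqref{harmonic}. \qed

\subsection{Proofs of Proposition \ref{KSprop} and Theorem \ref{inlaw}}
Formula \eqref{KS} is quoted in \cite{NY}, and a reader who accepts it
may skip its proof. The factorization below is Neretin's \cite{neretin}.
It also appears, together with a polar form of the factors, in Bourgade,
Hughes, Nikeghbali and Yor \cite[Proposition 2.2 and Lemma 3.1]{BHNY}.

For $N\ge2$, write
$\Lambda=\left(\begin{smallmatrix}w&b\\ c&D\end{smallmatrix}\right)$,
where $w$ is a scalar, almost surely different from $1$. Put
$\Lambda'=D+c(1-w)^{-1}b$. The Schur complement formula gives
\[
\det(I-\Lambda)=(1-w)\det(I-\Lambda').
\]
If $x\in\mathbb{C}^{N-1}$ and $s=bx/(1-w)$, then $\Lambda$ maps $(s,x)$ to
$(s,\Lambda'x)$. Hence $\Lambda'$ is unitary. For $V\in U(N-1)$,
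multiplying $\Lambda$ on the left by $\operatorname{diag}(1,V)$ preserves
its law and turns $(w,\Lambda')$ into $(w,V\Lambda')$. Averaging over $V$
shows that $\Lambda'$ is Haar distributed and independent of $w$. By
induction,
\[
Z_N\ \law\ \prod_{j=1}^{N}(1-w_j),
\]
where the $w_j$ are independent and $w_j$ is the first coordinate of a
uniform point on the unit sphere of $\mathbb{C}^{j}$.

Euler's beta integral and the duplication formula give
\[
C(t):=\frac1\pi\int_{-\pi/2}^{\pi/2}(2\cos\theta)^{t}\,\d\theta
=\frac{\Gamma(1+t)}{\Gamma(1+t/2)^{2}},
\]
and the integral converges absolutely exactly when $\Re t>-1$. Since $w_1$
is uniform on the circle, $\E[|1-w_1|^{t}]=C(t)$. In particular
$|Z_N|^{t}$ is not integrable for $\Re t\le-1$. For $j\ge2$, the variable
$w_j$ has density $\frac{j-1}{\pi}(1-|w|^{2})^{j-2}$ on the unit disc.
Put $w=1-\rho e^{\i\theta}$, so that $1-|w|^{2}=\rho(2\cos\theta-\rho)$.
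For $\Re t>-1$,
\begin{align*}
\E\bigl[|1-w_j|^{t}\bigr]
&=\frac{j-1}{\pi}\int_{-\pi/2}^{\pi/2}\int_0^{2\cos\theta}
\rho^{t+j-1}(2\cos\theta-\rho)^{j-2}\,\d\rho\,\d\theta\\
&=\frac{\Gamma(j)\Gamma(j+t)}{\Gamma(t+2j-1)}\,C(t+2j-2)
=\frac{\Gamma(j)\Gamma(j+t)}{\Gamma(j+t/2)^{2}}.
\end{align*}
This proves Proposition \ref{KSprop}. By \eqref{KS} and
\eqref{transforms}, the two sides in Theorem \ref{inlaw} have the same
Mellin transform on the imaginary axis, and therefore the same law. \qed

\subsection{Proof of Theorem \ref{main}}\label{core}
Fix $z\in\Omega$ and set
\[
r_j(z)=\frac{\Gamma(j+z)}{\Gamma(j)}\,e^{-z\psi(j)},
\qquad
a_n=\log\Bigl(1+\frac zn\Bigr)-\frac zn+\frac{z^{2}}{2n(n+1)},
\]
with arguments taken in $(-\pi,\pi]$. Taylor's formula gives
$a_n=O(n^{-3})$. Hence $\sum n|a_n|<\infty$, and the array
$(a_n)_{1\le j\le n}$ may be summed by rows or by columns:
\begin{equation}\label{fubini}
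\sum_{j=1}^{\infty}\ \sum_{n=j}^{\infty}a_n=\sum_{n=1}^{\infty}n\,a_n.
\end{equation}
We show that the exponential of this identity is \eqref{mainlimit}.

\smallskip
\emph{Rows.} For every $j\ge1$,
\begin{equation}\label{weierstrass}
\prod_{n=j}^{\infty}\Bigl(1+\frac zn\Bigr)e^{-z/n}=\frac{1}{r_j(z)}.
\end{equation}
For $j=1$ this is the Weierstrass product of $1/\Gamma(1+z)$, because
$\psi(1)=-\gamma$. Passing from $j$ to $j+1$ divides both sides by
$(1+z/j)e^{-z/j}$, because $\Gamma(s+1)=s\Gamma(s)$ and
$\psi(j+1)=\psi(j)+1/j$. Since $\sum_{n\ge j}\frac{1}{n(n+1)}=\frac1j$,
we get
\begin{equation}\label{rows}
\exp\Bigl(\sum_{n=j}^{\infty}a_n\Bigr)=\frac{e^{z^{2}/(2j)}}{r_j(z)}.
\end{equation}

\emph{Columns.} The number $e^{na_n}$ is the $n$th factor in \eqref{G}
multiplied by $\exp\bigl(-\frac{z^{2}}{2n(n+1)}\bigr)$. The same
telescoping sum, with $j=1$, gives
\begin{equation}\label{columns}
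\exp\Bigl(\sum_{n=1}^{\infty}n\,a_n\Bigr)=A^{z}e^{\gamma z^{2}/2}G(1+z).
\end{equation}

Therefore \eqref{fubini} says that $e^{z^{2}h_N/2}/\prod_{j\le N}r_j(z)$
tends to the nonzero number \eqref{columns}. By \eqref{harmonic},
\begin{equation}\label{F}
F_N(z):=N^{-z^{2}/2}\prod_{j=1}^{N}r_j(z)
\ \longrightarrow\ \frac{1}{A^{z}G(1+z)}.
\end{equation}
By \eqref{transforms}, the expression under the limit in
\eqref{mainlimit} is $F_N(\lambda)$, which proves part (1). By
\eqref{KS}, the expression under the limit in \eqref{KSlimit} is
$F_N(2\lambda)/F_N(\lambda)^{2}$, which proves part (2). The assertion
about continuations follows too, since \eqref{F} holds on all of $\Omega$
and $2\lambda\in\Omega$ implies $\lambda\in\Omega$. \qed

\subsection{A rate of convergence and a probabilistic interpretation}
The following remarks are not needed for the theorems.

\begin{rem}
Keeping track of the rows with $j>N$ in \eqref{fubini} gives the exact
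formula
\[
A^{z}G(1+z)F_N(z)
=\exp\Bigl(\frac{z^{2}}{2}(h_N-\log N-\gamma)+\sum_{n>N}(n-N)a_n\Bigr),
\qquad z\in\Omega.
\]
For $n\ge2|z|$ we have
$|a_n|\le(\frac12|z|^{2}+\frac23|z|^{3})n^{-3}$. Both
$h_N-\log N-\gamma$ and $\sum_{n>N}n^{-2}$ lie in $[0,1/N]$. So for
$N\ge2|z|$ the exponent has modulus at most $(|z|^{2}+|z|^{3})/N$.
\end{rem}

\begin{rem}
Let $X_{j,n}=(1-\mathbf{e}_{j,n})/n$ for $1\le j\le n$, where the
$\mathbf{e}_{j,n}$ are independent standard exponential variables. The
sum of column $n$ has the law of $1-\gamma_n/n$. The sum of row $j$
converges in $L^{2}$, and \eqref{weierstrass} with $z$ imaginary shows
that it has the law of $\log\gamma_j-\psi(j)$. This reading of the
Weierstrass product of $\Gamma$ is known; see Gordon \cite{gordon} and
Fuchs and Letta \cite{FL}.

Theorems \ref{sums} and \ref{main}(1) thus describe the first $N$ columns
and the first $N$ rows of one random array. The difference of the two
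sums is $T_N=\sum_{j\le N<n}X_{j,n}$, which is independent of the first
$N$ columns. Dividing \eqref{mainlimit} by \eqref{sumlimit} gives
$\E[e^{zT_N}]\to e^{z^{2}/2}$ for imaginary $z$. The factor by which the
two limits differ is therefore the transform of the standard Gaussian
limit of $T_N$.
\end{rem}

\section{Generalized gamma convolution variables}

\subsection{The Laplace transform}
By \eqref{levy}, $\int x^{2}\nu(\d x)=\sigma^{2}<\infty$. Hence $Y$ has
variance $\sigma^{2}$, and the L\'evy--Khintchine formula (see
\cite{sato}) reads
\[
\log\E\bigl[e^{-\lambda(Y-\E[Y])}\bigr]
=\int\bigl(e^{-\lambda x}-1+\lambda x\bigr)\,\nu(\d x)
=\frac{\lambda^{2}\sigma^{2}}{2}+\int k(\lambda x)\,\nu(\d x)
\]
for $\lambda\ge0$. Here $k(u)=e^{-u}-1+u-u^{2}/2$, which satisfies
$-u^{2}/2\le k(u)\le0$ for $u\ge0$.

\subsection{Proof of Theorem \ref{ggc}}
We remove the quadratic term before summing over $n$. Jacod, Kowalski and
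Nikeghbali \cite[Theorem 3.9]{JKN} do this for characteristic functions,
under a third moment assumption. For Laplace transforms, the constant
sign of $k$ makes that assumption unnecessary.

Apply the last formula at $\lambda/n$, multiply by $n$, substitute $x=ny$
in \eqref{levy}, and sum over $n\le N$. This gives
\[
\log\E\bigl[e^{-\lambda S_N}\bigr]
=\frac{\lambda^{2}\sigma^{2}}{2}\,h_N
+\int_0^{\infty}\frac{\d y}{y}\,k(\lambda y)
\int\mu(\d\xi)\sum_{n=1}^{N}n\,e^{-n\xi y}.
\]
As $N\to\infty$, the inner sum increases to $(2\sinh(\xi y/2))^{-2}$.
Since $k\le0$, monotone convergence and \eqref{harmonic} give \eqref{H}.
\qed

\begin{rem}\label{constant}
For $\mu=\delta_1$ the integral in \eqref{H} is finite and $\sigma^2=1$,
so $\gamma$ cannot be replaced by $1+\gamma$. The discrepancy comes from
the term
\[
R_N(\xi,\lambda)=\int_0^{\infty}\frac{\d y}{y}
\bigl(1-\lambda y-e^{-\lambda y}\bigr)\frac{Ne^{-N\xi y}}{e^{\xi y}-1}
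\]
of \cite[(3.8)]{NY}, which is taken there to tend to $0$. After the
substitution $y=u/N$, the integrand tends to
$-\lambda^{2}e^{-\xi u}/(2\xi)$ and is dominated by the modulus of this
function. Hence $R_N(\xi,\lambda)\to-\lambda^{2}/(2\xi^{2})$. Integration
against $\mu$ accounts for the missing factor
$e^{-\lambda^{2}\sigma^{2}/2}$.
\end{rem}

\end{document}
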